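# Sharp Bounds on Continuous Treatment Effects under Lipschitz Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the effects of a continuous treatment under unobserved confounding. The outcome is bounded, and in each latent stratum the response function and the treatment density are Lipschitz. Zhang (2026) derived bounds from these assumptions and proved them sharp for a larger model, defined by smooth treatment response (STR) and smooth treatment selection (STS). We show that, under the Lipschitz assumptions themselves, an endpoint of Zhang's bound on a mean potential outcome can be sharp only if it equals the older bound based on STR alone. In every other case we give an explicit bound that is strictly tighter. We then determine the sharp identified set of the whole dose–response curve, for all Lipschitz constants and in any dimension. The answer is a variational formula, with closed forms in two regimes. Exact evaluation is NP-hard, but for a scalar treatment linear programs of polynomial size give valid bounds that converge to the sharp ones.

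## 1 Introduction

Observational data rarely determine the effect of a treatment when some common causes of treatment and outcome go unrecorded. One can still report the set of effects that agree with the data and the assumptions (Manski, 1990; Balke and Pearl, 1997). Such bounds are often computed from a few consequences of the assumptions, and a bound that is sharp for the consequences may be far from sharp for the assumptions.

**Example 1.** Take the canonical V-shaped benchmark of Zhang (2026, App. C.2). The confounder $U=\pm1$ is a fair coin, the treatment has density $(1+Ux/10)/2$ on $[-1,1]$, and $Y=|X|+(U-1)/2\in[-1,1]$. Suppose we know only the observational law, the outcome range, and that responses are $1$-Lipschitz and latent densities $1/20$-Lipschitz. Zhang's interval for $\mathbb E[Y_{x=0}]$ is $[-1/2,-2/5]$. Yet this information identifies the entire curve: every compatible model has $\mathbb E[Y_x]=|x|-1/2$ (Sec. 5). ∎

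Earlier approaches differ in what they restrict. *Sensitivity models* compare the latent treatment density with the observed one (Jesson et al., 2022; Marmarelis et al., 2023; Frauen et al., 2023). *Optimization-based* methods search over laws of response functions (Gunsilius, 2019; Costa and Gunsilius, 2026). *Smoothness* bounds limit the variation of counterfactual means, through the STR and STS conditions of Kim et al. (2018). App. A compares these with our results.

The closest work is Zhang (2026). It derives STR and STS from Lipschitz mechanisms. It then finds, under STR and STS, the sharp sets for the conditional average potential outcome (CAPO) and the conditional average treatment effect (CATE). Sharpness under the Lipschitz mechanisms is left open there.

We resolve that question, with four contributions. (1) *Strictly tighter bounds.* Under the same assumptions, an explicit bound improves each of Zhang's CAPO endpoints unless that endpoint equals the STR bound (Thm. 2). (2) *The sharp identified set.* We characterize it for the whole curve, and hence for every CAPO, CATE and linear contrast (Thm. 3), with closed forms in two regimes (Thm. 4). (3) *Computation.* The sharp endpoint is NP-hard to evaluate (Prop. 5), but can be approximated at a polynomial rate for a scalar treatment and regular data (Thm. 6). (4) *All contrasts under STR and STS.* We also extend Zhang's two sharpness theorems, in their own model, to every linear functional of the curve (Thm. 7). Proofs are in App. B.

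**Notations.** We write $\vee$ and $\wedge$ for maximum and minimum, $a_+=a\vee0$, and $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$. The total variation of a signed measure $\nu$ is $\|\nu\|$.

## 2 Lipschitz Mechanisms for Partial Identification

We use the structural causal models (SCMs) of Zhang (2026). No assumption links different covariate values, so we fix a value $z$, condition on it throughout, and omit it. Thus $X\gets f_X(U,\varepsilon_X)$ and $Y\gets f_Y(X,U,\varepsilon_Y)$, where $U,\varepsilon_X,\varepsilon_Y$ are independent.

Treatments lie in a Borel set $\mathbb X\subseteq\mathbb R^n$, possibly unbounded. Densities refer to a measure $\lambda$ on $\mathbb X$ that is finite on bounded sets and positive on nonempty relatively open sets. When $\mathbb X$ is an interval, $\lambda$ is Lebesgue measure. After rescaling the outcome, the assumptions are as follows, with $L_X,L_Y>0$.

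- **(A1)** $f_Y$ takes values in $[0,1]$.
- **(A2)** Each response function $h_u(x)=\mathbb E f_Y(x,u,\varepsilon_Y)$ is $L_Y$-Lipschitz.
- **(A3)** Given $U=u$, the treatment has an $L_X$-Lipschitz density $p_u$.

The observational law $P$ has treatment density $p$ and regression $\mu(x)=\mathbb E[Y\mid x]$. Put $m=p\mu$ and $S=\{p>0\}$. We call $P$ *compatible* if some SCM satisfying (A1)–(A3) reproduces it. The CAPO is $\tau(x)=\mathbb E[Y_x]$. Let $\mathcal C$ be the set of curves $\tau$ of all such SCMs, and let $\Theta(x)=\{\tau(x):\tau\in\mathcal C\}$.

### 2.1 The STR and STS Relaxation

Let $g(x,t)=\mathbb E[Y_x\mid X=t]$. STR requires $g$ to be Lipschitz in $x$ for a pseudometric $\rho_{\rm T}$. STS requires it to be Lipschitz in $t$ for a pseudometric $\rho_{\rm S}$. Zhang shows that (A1)–(A3) imply both, with $\rho_{\rm T}=L_Y\|\cdot\|$ and $\rho_{\rm S}=\kappa^*$. Here $\kappa^*$ is the infimum, over finite chains in $S$, of sums of the costs

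$$\kappa(s,t)=\frac{L_X\|s-t\|}{p(s)\vee p(t)}.$$

For a query $x$, put $r(s)=(\mu(s)+L_Y\|x-s\|)\wedge1$. The upper bound of Kim et al. from STR alone, clipped to the outcome range, and the upper endpoint in Zhang's Thm. 10 are

$$u_{\rm K}(x)=\mathbb E\,r(X),\qquad u_{\rm Z}(x)=\mathbb E\inf_{s\in S}\,[r(s)+\kappa^*(s,X)].$$

Lower bounds are obtained by replacing $Y$ with $1-Y$.

### 2.2 Latent Types

We retain the mechanisms themselves. A *type* is a pair $(\pi,h)$, where $\pi$ is an $L_X$-Lipschitz probability density and $h:\mathbb X\to[0,1]$ is $L_Y$-Lipschitz. Let $T$ be the set of types, with the topology of pointwise convergence. Define the observable function

$$J(x,c)=p(x)\,\mathbb E\big[|Y-c|\,\big|\,x\big].$$

Call a probability law $Q$ on $T$ *feasible* if

$$\mathbb E_Q\big[\pi(x)\,|h(x)-c|\big]\le J(x,c)\quad\text{for a.e. }x\text{ and all }c\in[0,1].\tag{1}$$

**Lemma 1.** *We have $\mathcal C=\{\mathbb E_Qh: Q\text{ feasible}\}$. Every feasible $Q$ satisfies $\mathbb E_Q\pi=p$ and $\mathbb E_Q[\pi h]=m$ a.e. For binary $Y$, these two identities are equivalent to (1).*

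For compatible $P$ we use the continuous versions of $p$ and $m$ given by these identities.

## 3 Subpopulation Bounds on Treatment Responses

Select each type with a probability $\omega(\pi,h)\in[0,1]$. The selected group has mass $\sigma=\mathbb E_Q\omega$ and unnormalized treatment density $a=\mathbb E_Q[\omega\pi]$. By (A3), $a$ is $\sigma L_X$-Lipschitz and $p-a$ is $(1-\sigma)L_X$-Lipschitz. Equivalently, for all $s,t\in\mathbb X$,

$$a(t)-a(s)\le c_\sigma(s,t):=\min\big\{\sigma L_X\|s-t\|,\ p(t)-p(s)+(1-\sigma)L_X\|s-t\|\big\}.\tag{2}$$

With $\omega=h(x)$, the mass $\sigma$ is the target $\tau(x)$. The target therefore enters its own smoothness constraint, which STS does not record.

Fix $x\in\mathbb X$. Let $b=pr$ on $S$ and $b=0$ elsewhere. Define the shortest-path envelope

$$A_\sigma(t)=\inf\Big\{b(s_0)+\sum_{i=1}^kc_\sigma(s_{i-1},s_i):\ k\ge0,\ s_i\in\mathbb X,\ s_k=t\Big\}.$$

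Call $\sigma\in[0,1]$ *admissible* if $A_\sigma\ge0$ and $\int A_\sigma\,d\lambda\ge\sigma$. Since $A_\sigma(t)$ is concave in $\sigma$, the admissible values form an interval. Let $u(x)$ be its supremum. Let $l(x)$ be one minus the same quantity computed for $1-Y$.

**Theorem 2.** *Let $P$ be compatible. For every $x\in\mathbb X$, inside or outside the support,*

$$\sup\Theta(x)\le u(x)\le u_{\rm Z}(x)\le u_{\rm K}(x).$$

*If $u_{\rm Z}(x)<u_{\rm K}(x)$, then $u(x)<u_{\rm Z}(x)$. The symmetric statements hold for the lower bounds.*

The bound $u_{\rm K}$ makes no use of (A3). So whenever (A3) contributes anything to an endpoint of Zhang's interval, that endpoint is not sharp under (A1)–(A3).

## 4 Sharpness Analysis

### 4.1 Sharp Identified Set of the Curve

For a finite signed Borel measure $\nu$ on $\mathbb X$, consider the target $\int\tau\,d\nu$. A point mass gives a CAPO, a difference of point masses gives a CATE, and a probability measure gives the value of a randomized policy.

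Let $\Phi$ be the set of bounded continuous functions $\varphi(x,y)$ on $\mathbb X\times[0,1]$ that are convex in $y$. Define

$$V(\nu)=\inf_{\varphi\in\Phi}\Big\{\mathbb E\,\varphi(X,Y)+\sup_{(\pi,h)\in T}\Big[\int h\,d\nu-\int\varphi(x,h(x))\,\pi(x)\,d\lambda(x)\Big]\Big\}.\tag{3}$$

**Theorem 3.** *For all $L_X,L_Y>0$:*

*(a) (Testable implications) $P$ is compatible if and only if $V(0)\ge0$.*

*(b) (Sharp bounds) If $P$ is compatible, the identified set of $\int\tau\,d\nu$ under (A1)–(A3) is $[-V(-\nu),V(\nu)]$.*

*(c) (Whole curve) If $P$ is compatible, a function $f$ belongs to $\mathcal C$ if and only if $\int f\,d\nu\le V(\nu)$ for every finitely supported $\nu$.*

Each $\varphi$ in (3) certifies a valid bound. Unlike Zhang's interval, the sharp set depends on the full conditional law of the outcome.

### 4.2 Closed Forms

Formula (3) can be evaluated when $L_Y$ exceeds an explicit threshold. For $\mathbb X=[0,1]$ and a query $x$, let $e(v)=\operatorname{sign}(v-x)$. Let $w(v)=v$ for $v<x$ and $w(v)=1-v$ for $v>x$. Put

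$$\Gamma(\sigma)=\frac1{p(x)}\Big(\sigma-\int_0^1w(v)\min\{\sigma L_X,\ e(v)p'(v)+(1-\sigma)L_X\}\,dv\Big).$$

**Theorem 4.** *Let $p$ be $L_X$-Lipschitz.*

*(a) (Binary outcome, any dimension) Suppose $Y$ is binary, and $m$ and $p-m$ are $K$-Lipschitz and at least $\gamma>0$. If $L_Y\ge(K+L_X)/\gamma$, then $\Theta(x)=[l(x),u(x)]$ for every $x$.*

*(b) (Continuous outcome, scalar treatment) Let $\mathbb X=[0,1]$ and $L_X<2$. Suppose the quantile function $q(t,\alpha)$ of $Y$ given $X=t$ is $K_1$-Lipschitz in $t$ and $K_2$-Lipschitz in $\alpha$. Then for every $L_Y$ and $x$,*

$$\Theta(x)\subseteq\Big[\int_0^1q(x,\Gamma(\sigma))\,d\sigma,\ \int_0^1q(x,1-\Gamma(\sigma))\,d\sigma\Big],$$

*with equality if $L_Y\ge K_1+K_2L_X/\min p$.*

The interval in (b) has width at most $K_2$. For $p\equiv1$ and $\mu\equiv1/2$, Zhang's interval has a positive width that does not depend on $K_2$. The ratio of the two widths is therefore unbounded.

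### 4.3 Computing the Sharp Set

Unless P = NP, the sharp endpoint has no general formula that can be evaluated exactly in polynomial time.

**Proposition 5.** *Deciding whether $\max\Theta(x)\ge1/2$ is NP-hard. This holds for compatible laws on an interval, with a binary outcome and piecewise linear $p$ and $m$ given by rational data.*

Approximation is possible. Let $\mathbb X=[0,1]$, partition it into $N$ consecutive cells $I_i$ of length $1/N$, and put $\delta=2(1+L_X)(1+L_Y)/N$. A *lattice type* is a sequence $(\pi_i,h_i)_{i=1}^N$ such that:

- $\pi_i\ge0$ is an integer multiple of $L_X/N$, and $|\pi_{i+1}-\pi_i|\le L_X/N$;
- $h_i\in[0,1]$ is an integer multiple of $L_Y/N$, and $|h_{i+1}-h_i|\le L_Y/N$;
- $|N^{-1}\sum_i\pi_i-1|\le\delta$.

For $c\in\{0,1/N,\dots,1\}$, let $\hat J_i(c)$ be any number within $\delta$ of $N\,\mathbb E[\mathbf 1\{X\in I_i\}|Y-c|]$. Define $V_N(\nu)$ as the maximum of

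$$\delta\|\nu\|+\mathbb E_R\sum_i\nu(I_i)h_i$$

over laws $R$ on lattice types that satisfy, for all $i$ and $c$,

$$\mathbb E_R[\pi_i|h_i-c|]\le\hat J_i(c)+2\delta,\qquad \mathbb E_R\pi_i\ge\hat J_i(0)+\hat J_i(1)-3\delta.\tag{4}$$

**Theorem 6.** *Let $P$ be compatible, with $L_X,L_Y$ fixed.*

*(a) (Size) $V_N(\nu)$ is the value of a linear program with $O(N^5)$ variables and constraints.*

*(b) (Validity and convergence) $V_N(\nu)\ge V(\nu)$, and $V_N(\nu)\to V(\nu)$.*

*(c) (Rate) Suppose in addition that:*

- *$p>0$, both $p$ and $\mu$ have Lipschitz derivatives, $\operatorname{Lip}(p)<L_X$, and $\operatorname{Lip}(\mu)<L_Y$;*
- *$J(\cdot,c)$ is Lipschitz uniformly in $c$;*
- *for some $\gamma>0$ and $\beta\ge0$, both $P(Y\le t\mid x)$ and $P(Y\ge1-t\mid x)$ are at least $\gamma t^\beta$ for all $x$ and $t\in(0,1]$.*

*Then $V_N(\nu)-V(\nu)\le C\|\nu\|N^{-1/(2\beta+2)}$, with $C$ independent of $N$ and $\nu$.*

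For a binary outcome with $0<\mu<1$, the first condition implies the other two with $\beta=0$, and the error is $O(N^{-1/2})$. The tolerance on $\hat J_i(c)$ allows sample averages to be used.

### 4.4 General Contrasts under STR and STS

Now assume only (A1), STR and STS, with arbitrary continuous pseudometrics $\rho_{\rm T}$ on $\mathbb X$ and $\rho_{\rm S}$ on the treatment support. Zhang's envelopes, with $s$ and $t$ in the support, are

$$\overline g(x,t)=1\wedge\inf_s[\mu(s)+\rho_{\rm T}(x,s)+\rho_{\rm S}(t,s)],\qquad \underline g(x,t)=0\vee\sup_s[\mu(s)-\rho_{\rm T}(x,s)-\rho_{\rm S}(t,s)].$$

Let $\mathcal K(t)$ be the set of $\rho_{\rm T}$-Lipschitz functions between $\underline g(\cdot,t)$ and $\overline g(\cdot,t)$. Put $W_\nu(t)=\max_{f\in\mathcal K(t)}\int f\,d\nu$.

**Theorem 7.** *If $\mu$ is $(\rho_{\rm T}+\rho_{\rm S})$-Lipschitz, then for every $\nu$ the identified set of $\int\tau\,d\nu$ under (A1), STR and STS is $[-\mathbb E\,W_{-\nu}(X),\ \mathbb E\,W_\nu(X)]$.*

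Zhang's Thms. 10 and 11 treat one point mass and a difference of two. Thm. 7 shows that for any contrast the optimization can be done separately at each received treatment, even though STS couples these treatments.

## 5 Worked Example

We return to Ex. 1 on its original outcome scale. All values below are exact. Here $p\equiv1/2$ and $\mu(s)=|s|-1/2+s/20$. Since the outcome range has length $2$, Zhang's selection cost is $|s-t|/5$.

**The benchmark constants.** With $L_Y=1$, Zhang's envelopes at $x=0$ are $-1/2+t/20$ and $-1/2+|t|/5$. Their averages give $[-1/2,-2/5]$.

Now take any feasible $Q$. Every $1/20$-Lipschitz density on $[-1,1]$ is positive, and $B=Y-|X|+1$ is binary. Hence $k(x)=h(x)-|x|+1$ takes values in $[0,1]$ almost surely, and

$$\mathbb E_Q[\pi(x)k(x)]=1/4+x/40.$$

By (A2), $k(x)\le k(0)$. Since $\mathbb E_Q\pi(1)=\mathbb E_Q\pi(0)$,

$$\mathbb E_Q\big[(\pi(1)-\pi(0))(k(0)-\tfrac12)\big]\ge\mathbb E_Q[\pi(1)k(1)-\pi(0)k(0)]=\tfrac1{40}.$$

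The two factors on the left are at most $1/20$ and $1/2$ in absolute value. So $\pi(1)-\pi(0)=(2k(0)-1)/20$ almost surely, and taking means gives $\mathbb E_Qk(0)=1/2$. Then $\mathbb E_Q\int\pi(x)(k(0)-k(x))\,dx=0$, so $k$ is almost surely constant in $x$. Thus $\tau(x)=|x|-1/2$ for all $x$.

**A larger response constant.** A large gain remains with $L_Y=2$. Zhang's envelopes at $0$ become $-1/2\pm|t|/5$, giving $[-3/5,-2/5]$.

Every feasible $k$ is now $3$-Lipschitz, and every model for $B$ with $1$-Lipschitz responses gives a model for $Y$. Both constants exceed the threshold $1/3$ of Thm. 4(a) for $B$. For both,

$$A_\sigma(t)=1/4+\min\{\sigma,1-\sigma\}|t|/20,$$

so $u(0)=11/21$ and, symmetrically, $l(0)=10/21$. The sharp set for $\tau(0)$ is $[-11/21,-10/21]$. Zhang's interval is $4.2$ times as wide.

## 6 Conclusions

Lipschitz mechanisms carry more information than the STR and STS conditions they imply. We gave an explicit bound that recovers part of this information and an exact characterization that recovers all of it. Thms. 2 and 3 hold for all constants and dimensions. The closed forms need $L_Y$ above a threshold, and the linear program covers scalar treatments. We do not claim that its size or rate is optimal.

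## A Related Work

**Smoothness bounds.** The model, and the use of every observed treatment as a reference point, come from Zhang (2026), building on Kim et al. (2018). Like Zhang's envelopes, $A_\sigma$ is an extension in the manner of McShane (1934). It differs in acting on a subpopulation density, with a directed cost that depends on the target. Our results do not contradict Zhang's sharpness theorems. The models attaining those bounds make the treatment a function of the confounder, and so need not satisfy (A3).

**Sensitivity analysis.** Marmarelis et al. (2023), Jeffrey Zhang (2025), and Dalal and Tchetgen Tchetgen (2025) restrict how density ratios vary with the treatment, whereas (A3) restricts the density itself. Attaining a bound by sorting outcomes against latent weights, as in Thm. 4(b), is familiar from Dorn and Guo (2023) and Frauen et al. (2023).

**Optimization over latent types.** Laws over response types go back to Balke and Pearl (1997). Gunsilius (2019) and Costa and Gunsilius (2026) treat path spaces with an exogenous instrument, and Tan et al. (2024) prove consistency of neural approximations. The duality behind Thm. 3 is a standard tool (Ekeland et al., 2010; Beresteanu et al., 2011), which Lem. 1 makes applicable here. The main step of Thm. 6 is a correction that turns an approximate solution into an exact model with the same Lipschitz constants. Thm. 7 combines the lattice argument of Topkis (1978) with the link between monotone and nonexpansive maps of Crandall and Tartar (1980).

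## B Proofs

We use three published results.

- **Convex order.** For laws on $[0,1]$ with equal means, $M$ precedes $Y$ in convex order if and only if $\mathbb E|M-c|\le\mathbb E|Y-c|$ for all $c\in[0,1]$ (see Leskelä and Vihola, 2017, Prop. 2.3).
- **Martingale coupling.** In that case some coupling satisfies $\mathbb E[Y\mid M]=M$ (Strassen, 1965). If the laws depend measurably on a parameter, so can the coupling (Leskelä and Vihola, 2017, Thm. 1.3).
- **Minimax.** Suppose a function is continuous and affine on a compact convex set in its first argument, and affine on a convex set in its second. Then $\max\inf=\inf\max$ (Fan, 1953).

### B.1 Reduction and explicit bounds

**Proof of Lemma 1.** Given an SCM, let $Q$ be the law of $(p_U,h_U)$. Then $\tau=\mathbb E_Qh$. Since $\mathbb E[Y\mid X,U]=h_U(X)$, Jensen's inequality gives (1).

Conversely, let $Q$ be feasible. Taking $c=0$ and $c=1$ gives $\mathbb E_Q[\pi h]\le m$ and $\mathbb E_Q[\pi(1-h)]\le p-m$. The sum of the left sides integrates to one, as does the sum of the right sides. So both are equalities a.e.

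Draw $U=(\pi,h)$ from $Q$, draw $X$ from $\pi$, and put $M=h(X)$. Then $X$ has density $p$. By (1), for a.e. $x\in S$ the law of $M$ given $X=x$ precedes $P(Y\mid x)$ in convex order. A measurable martingale coupling disintegrates into a kernel $K(x,y',dy)$ on $[0,1]$ that has mean $y'$ and carries the first law to the second. On the null set of $(x,y')$ where the mean is not $y'$, redefine $K$ as the point mass at $y'$.

Let $f_Y(x,U,\varepsilon_Y)$ be the quantile of $K(x,h(x),\cdot)$ at an independent uniform $\varepsilon_Y$. This SCM reproduces $P$ and has response function $h$ at every treatment. It therefore satisfies (A1)–(A3), with $\tau=\mathbb E_Qh$.

For binary $Y$, the two identities imply (1) because $|h-c|\le c(1-h)+(1-c)h$. ∎

**Proof of Theorem 2.** We first prove validity. For feasible $Q$, let $\sigma=\tau(x)$ and $a=\mathbb E_Q[h(x)\pi]$. Then $a$ satisfies (2) and integrates to $\sigma$. Since $h(x)\le(h(s)+L_Y\|x-s\|)\wedge1$, we have $0\le a\le b$. Summing (2) along chains gives $a\le A_\sigma$, so $\sigma$ is admissible.

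We next compare the bounds. For $\theta\ge0$ put

$$F(\theta)=\mathbb E\inf_{s\in S}[r(s)+\theta\kappa^*(s,X)].$$

This function is nondecreasing and concave, hence continuous for $\theta>0$. Also $F(1)=u_{\rm Z}\le u_{\rm K}$.

Let $\sigma$ be admissible and put $a=A_\sigma$. Appending a point to a chain shows that $a$ satisfies (2), and $0\le a\le b$. For $f=a/p$ and $s,t\in S$,

$$p(t)[f(t)-f(s)]=(1-f(s))[a(t)-a(s)]-f(s)[(p-a)(t)-(p-a)(s)].\tag{5}$$

The right side is at most $\theta L_X\|s-t\|$ in absolute value, where $\theta=\sigma\vee(1-\sigma)$. Exchanging $s$ and $t$ and then chaining, we find that $f$ is $\theta\kappa^*$-Lipschitz. Since $f\le r$, it follows that $\sigma\le\mathbb Ef(X)\le F(\theta)$. Letting $\sigma$ tend to $u$ gives

$$u\le F(u\vee(1-u))\le u_{\rm Z}.$$

Finally, suppose $u=u_{\rm Z}$. We show that $u_{\rm Z}=u_{\rm K}$, which is immediate if $u=1$.

If $0<u<1$, then $F(\theta)=F(1)$ for some $\theta<1$, so the two integrands agree at $P$-a.e. $t$. At such a $t$, any minimizing sequence $s_j$ for $r(s)+\kappa^*(s,t)$ has $\kappa^*(s_j,t)\to0$. If $u=0$, the same holds because the integrand of $F(1)$ vanishes a.e. and $r\ge0$.

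Put $d(s)=p(t)+L_X\|s-t\|$, so that $d(s)\ge p(s)\vee p(t)$. Then $|p(t)/d(s)-p(t)/d(s')|\le\kappa(s,s')$, and chaining gives $1-p(t)/d(s_j)\le\kappa^*(s_j,t)$. Hence $s_j\to t$. As $r$ is continuous on $S$, the infimum equals $r(t)$. Averaging gives $u_{\rm Z}=u_{\rm K}$. ∎

### B.2 Sharpness

**Proof of Theorem 3.** Enlarge $T$ to $\bar T$ by allowing $\int\pi\,d\lambda\le1$. Balls have positive measure, so these $\pi$ are uniformly bounded on bounded sets. By equicontinuity and Fatou's lemma, $\bar T$ is compact and metrizable. So is the set of probability laws on $\bar T$.

Let $\Phi_0\subseteq\Phi$ be the convex cone of functions that vanish for $x$ outside some bounded set. Define

$$\Lambda(Q,\varphi)=\mathbb E_Q\int h\,d\nu+\mathbb E\varphi(X,Y)-\mathbb E_Q\int\varphi(x,h(x))\pi(x)\,d\lambda.$$

For $\varphi\in\Phi_0$, dominated convergence shows that $\Lambda$ is continuous in $Q$. Consider the inequality

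$$\mathbb E_Q\int\varphi(x,h(x))\pi(x)\,d\lambda\le\mathbb E\varphi(X,Y).\tag{6}$$

By the convex order, every feasible $Q$ satisfies (6) for all $\varphi\in\Phi$. Hence $\int\tau\,d\nu\le V(\nu)$ for all $\tau\in\mathcal C$.

Conversely, suppose a law $Q$ on $\bar T$ satisfies (6) for all $\varphi\in\Phi_0$. Taking $\varphi=\pm f(x)$ gives $\mathbb E_Q\pi=p$, so $Q$ is carried by $T$. Taking $\varphi=f(x)|y-c|$, with $f\ge0$ and $c$ rational, gives (1).

Thus the feasible laws form a compact convex set. Moreover, $\inf_{\Phi_0}\Lambda(Q,\cdot)$ equals $\mathbb E_Q\int h\,d\nu$ for feasible $Q$ and $-\infty$ otherwise. By minimax,

$$V(\nu)\le\inf_{\Phi_0}\max_Q\Lambda=\max_Q\inf_{\Phi_0}\Lambda=\max_{\tau\in\mathcal C}\int\tau\,d\nu,$$

where the last term is $-\infty$ if $\mathcal C$ is empty. This proves (a), and convexity gives (b). The set $\mathcal C$ is convex and compact for pointwise convergence, so Hahn–Banach separation gives (c). ∎

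**Proof of Theorem 4(a).** The log odds of $\mu$ equal $\log m-\log(p-m)$, so $\operatorname{Lip}(\mu)\le K/(2\gamma)$. The single type $(p,\mu)$ therefore shows that $P$ is compatible. By Thms. 2 and 3 and symmetry, it suffices to construct a model with $\tau(x)\ge\sigma$ for each admissible $\sigma>0$. Such a $\sigma$ is less than one, since $A_\sigma\le p$ is continuous and $A_\sigma(x)\le m(x)<p(x)$.

Both $A_\sigma$ and $\sigma p+\eta$ satisfy (2), and so does their minimum $a$. Its integral is continuous in $\eta\in[0,\infty]$, at most $\sigma$ at $0$, and at least $\sigma$ at $\infty$. Choose $\eta$ so that $\int a\,d\lambda=\sigma$. Give weights $\sigma$ and $1-\sigma$ to

$$(\pi_1,h_1)=\Big(\frac a\sigma,\ \frac m{m\vee a}\Big),\qquad(\pi_0,h_0)=\Big(\frac{p-a}{1-\sigma},\ 1-\frac{p-m}{(p-m)\vee(p-a)}\Big).$$

The densities are $L_X$-Lipschitz by (2), and they average to $p$. Checking the cases $a\ge m$ and $a<m$ gives $ah_1+(p-a)h_0=m$.

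Next, $h_1=\exp\{-(\log(a\vee\gamma)-\log m)_+\}$ is $(L_X+K)/\gamma$-Lipschitz, and the same argument applies to $1-h_0$. So the mixture is feasible. Since $a(x)\le m(x)$, we have $h_1(x)=1$, and hence $\tau(x)\ge\sigma$. ∎

**Proof of Theorem 4(b).** Integration by parts gives, for Lipschitz $f$,

$$f(x)=\int_0^1f-\int_0^1w\,e\,f'.\tag{7}$$

For every choice of $x$ we have $\int w\le1/2$. So each $L_X$-Lipschitz function with integral one is at least $1-L_X/2>0$.

Let $\vartheta=(1+ep'/L_X)/2\in[0,1]$. For $\xi\in[0,1]$, define $\pi_\xi$ by $\int\pi_\xi=1$ and

$$e(v)\pi_\xi'(v)=L_X\big(2\cdot\mathbf 1\{\xi\le\vartheta(v)\}-1\big).$$

These are positive $L_X$-Lipschitz densities, and their average over $\xi$ is $p$. The function $a_\sigma=\int_0^\sigma\pi_\xi\,d\xi$ satisfies $ea_\sigma'=\min\{\sigma L_X,ep'+(1-\sigma)L_X\}$. By (7), $a_\sigma(x)=p(x)\Gamma(\sigma)$, so $\Gamma$ is an increasing bijection of $[0,1]$. By (7) again, every $a$ that satisfies (2) and integrates to $\sigma$ has

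$$a(x)\ge p(x)\Gamma(\sigma).\tag{8}$$

We first prove the upper bound. Let $Q$ be feasible. Both sides of (1) are continuous, so (1) holds at the query $x$. Take a martingale kernel $K$ at $x$, as in Lem. 1, and set

$$\omega_y=K(x,h(x),(y,1]),\qquad\sigma_y=\mathbb E_Q\omega_y.$$

Then $\tau(x)=\int_0^1\sigma_y\,dy$ and $\mathbb E_Q[\omega_y\pi(x)]=p(x)P(Y>y\mid x)$. Applying (8) to $\mathbb E_Q[\omega_y\pi]$ gives

$$\sigma_y\le\Gamma^{-1}\big(P(Y>y\mid x)\big)=\operatorname{Leb}\{\sigma:q(x,1-\Gamma(\sigma))>y\}.$$

Integrating over $y$ yields the bound.

To attain it, let $U$ be uniform and draw $X$ from $\pi_U$. Put $G(\sigma,t)=a_\sigma(t)/p(t)$, the distribution function of $U$ given $X=t$. Set $Y=h_U(X)$, where

$$h_\xi(t)=q(t,1-G(\xi,t)).$$

Given $X$, the variable $G(U,X)$ is uniform, so this model reproduces $P$. By (5), $G(\xi,\cdot)$ is $L_X/\min p$-Lipschitz. Hence $\operatorname{Lip}(h_\xi)\le K_1+K_2L_X/\min p\le L_Y$. Since $G(\xi,x)=\Gamma(\xi)$, the upper endpoint is attained. Symmetry and convexity finish the proof. ∎

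### B.3 Computation

**Proof of Proposition 5.** We reduce from the NP-complete problem PARTITION: given positive integers $w_0,\dots,w_k$, decide whether some signed sum of them vanishes. Let $w_0$ be the largest. After multiplying all of them by $4w_0$, we may assume that $w_0$ is a perfect square and every $w_i\ge4$.

Place $k+1$ blocks on a line, separated by gaps of length $5w_0$. Block $0$ is an interval $C$ of half-length $2\sqrt{w_0}$, and the query $x$ is its centre. Block $i\ge1$ consists of adjacent intervals $B_i^+$ and $B_i^-$ of half-lengths $w_i+1$ and $w_i-1$.

For each interval $I$, let $\Delta_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$. Its integral is the squared half-length of $I$. Set

$$p=\tfrac12L_X\sum_I\Delta_I,\qquad L_Y=\frac1{5w_0},$$

with $L_X$ chosen so that $p$ integrates to one. Let $Y=1$ on the intervals $B_i^+$ and $Y=0$ elsewhere.

For signs $s_1,\dots,s_k$ with $D=\sum_is_iw_i$, consider

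$$\pi_s=L_X\Big(\zeta\Delta_C+\sum_i\Delta_{B_i^{s_i}}\Big).$$

Its integral is $1+L_X[4w_0(\zeta-\tfrac12)+2D]$, which equals one exactly when $\zeta=(1-D/w_0)/2$.

Choosing signs greedily gives $|D|\le w_0$, so that $\zeta\in[0,1]$. Let $h_s$ equal $\mathbf 1\{s_i=+\}$ on block $i$, equal $0$ on $C$, and be linear in the gaps. The equal mixture of $(\pi_s,h_s)$ and $(\pi_{-s},h_{-s})$ is feasible, so $P$ is compatible. If a partition exists, choose signs with $D=w_0$. Then $\pi_s$ vanishes on $C$, so we may instead set $h_s=1$ there, which gives $\tau(x)=1/2$.

Conversely, let $Q$ be feasible. By continuity, almost every type has $\pi=0$ wherever $p=0$, and $h=\mu$ wherever $\pi>0$. Let $\rho_I$ be the value of $\pi/(2p)$ at the centre of $I$. Then $\mathbb E_Q\rho_I=1/2$ and $0\le\rho_I\le1$. Moreover, $\rho_I=1$ forces $\pi=L_X\Delta_I$ on $I$.

A response varies by less than one on block $i$, so $\pi$ vanishes on at least one of $B_i^\pm$. Thus $\rho_{B_i^+}+\rho_{B_i^-}\le1$. This sum has mean one, so $\pi=L_X\Delta_I$ on the other interval almost surely.

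Since $\mu=0$ on $C$, we have $\tau(x)\le Q(\rho_C=0)\le1/2$. Equality forces $Q(\rho_C=1)=1/2$. Some density then has the form $\pi_s$ with $\zeta=1$. Hence $D=-w_0$, which gives a partition. ∎

**Proof of Theorem 6.** For (a), a lattice type is a path in a layered graph with nodes $(i,\pi_i,h_i,\sum_{j\le i}\pi_j)$. Since $\pi_i\le1+\delta+L_X$, the four coordinates take $O(N)$, $O(N)$, $O(N)$ and $O(N^2)$ values. Each node has at most nine successors, and the mass condition restricts only the last layer. Every unit flow through this graph decomposes into a law on paths. The objective and (4) are linear in the flow.

For (b), round a type down to the lattice at the points $i/N$. On $I_i$ the errors in $\pi$ and $h$ are at most $2L_X/N$ and $2L_Y/N$. Since $\pi\le1+L_X$, the error in $\pi|h-c|$ is at most $\delta$. A feasible $Q$ therefore rounds to a law satisfying (4), which proves $V_N\ge V$.

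In the other direction, take an optimal $R$. Interpolate each lattice type linearly between the points $i/N$, and extend it as a constant on $I_1$. This gives a random pair $(\pi,h)$ with Lipschitz constants $L_X$ and $L_Y$, with $\pi\ge0$ and $h\in[0,1]$, and with

$$\int\pi=1+O(1/N),\qquad\mathbb E\int h\,d\nu=V_N(\nu)+O(\|\nu\|/N).$$

These pairs lie in a fixed compact set, and any weak limit of their laws is carried by $T$. Summing (4) over the cells in an interval and passing to the limit gives (1) integrated over that interval. Every limit is therefore feasible, so $\limsup V_N\le V$.

For (c), we correct the interpolated pair so that it is exactly feasible. Put $\eta=N^{-1/2}$ and $\|f\|_*=\|f\|_\infty+\operatorname{Lip}(f)$. It suffices to treat large $N$. All error bounds below are uniform in the pair, in $x$ and in $c$. The first constraint in (4) and the Lipschitz property of $J$ give

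$$\mathbb E[\pi|h-c|]\le J(\cdot,c)+O(\eta^2).\tag{9}$$

Combining the cases $c=0,1$ with the second constraint gives $\mathbb E\pi=p+O(\eta^2)$ and $\mathbb E[\pi h]=m+O(\eta^2)$.

*Step 1: smoothing.* Let $\tilde f(x)$ be the average of $f$ over $[(1-\eta)x,(1-\eta)x+\eta]$. This window lies in $[0,1]$ and contains $x$. We have

$$(\tilde f)'=(1-\eta)\widetilde{f'},\qquad\operatorname{Lip}(\tilde f)\le2\|f\|_\infty/\eta.$$

Consequently, if $f_0$ has a Lipschitz derivative and $\|f-f_0\|_\infty=O(\eta^2)$, then $\|\tilde f-f_0\|_*=O(\eta)$. Also $\|\tilde\pi\tilde h-\widetilde{\pi h}\|_*=O(\eta)$. This follows from the product rule, because $\pi'$ and $h'$ are bounded and $\pi$ and $h$ vary by $O(\eta)$ on a window.

Set $\pi^{(1)}=\tilde\pi/\int\tilde\pi$ and $h^{(1)}=\tilde h$. Since $\int\tilde\pi=1+O(\eta)$, we obtain $\operatorname{Lip}(\pi^{(1)})\le L_X+O(\eta)$ and

$$\|\mathbb E\pi^{(1)}-p\|_*+\|\mathbb E[\pi^{(1)}h^{(1)}]-m\|_*=O(\eta).$$

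*Step 2: matching the density.* With $\alpha=C_1\eta$, put

$$\pi^{(2)}=(1-\alpha)\pi^{(1)}+\alpha p+(1-\alpha)(p-\mathbb E\pi^{(1)}).$$

This function integrates to one and has mean $p$. It is at least $\alpha\min p-O(\eta)$, and

$$\operatorname{Lip}(\pi^{(2)})\le L_X-\alpha(L_X-\operatorname{Lip}(p))+O(\eta).$$

Neither error term depends on $C_1$. Fixing $C_1$ large makes $\pi^{(2)}$ an $L_X$-Lipschitz density, with $\|\pi^{(2)}-\pi^{(1)}\|_*=O(\eta)$.

*Step 3: matching the regression.* Put

$$h^{(2)}=h^{(1)}+\big(m-\mathbb E[\pi^{(2)}h^{(1)}]\big)/p.$$

The added term has $\|\cdot\|_*$-norm $O(\eta)$, and $\mathbb E[\pi^{(2)}h^{(2)}]=m$. The new pair is uniformly within $O(\eta)$ of $(\pi,h)$. Hence, for all $c\ge0$,

$$\mathbb E[\pi^{(2)}(x)(h^{(2)}(x)-c)_+]\le p(x)\,\mathbb E[(Y-c)_+\mid x]+O(\eta).\tag{10}$$

For $c\le1$ this follows from (9) and $2v_+=|v|+v$. For $c>1$ it follows from $h^{(2)}\le1+O(\eta)$.

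*Step 4: restoring the convex order.* The tail condition gives $\gamma'>0$ such that $\gamma'\le\mu\le1-\gamma'$. Put

$$\epsilon=C_2\eta^{1/(1+\beta)},\qquad t=\epsilon\gamma'/4,\qquad h^{(3)}=(1-\epsilon)h^{(2)}+\epsilon\mu.$$

Note that $\epsilon\ge C_2\eta$ and $\operatorname{Lip}(\mu)<L_Y$. So for large $C_2$, the function $h^{(3)}$ is $L_Y$-Lipschitz with values in $[2t,1-2t]$. It still satisfies $\mathbb E[\pi^{(2)}h^{(3)}]=m$.

Fix $x$ and $c\ge\mu(x)$. Since the mass and the mean match, (1) is equivalent to

$$\mathbb E[\pi^{(2)}(x)(h^{(3)}(x)-c)_+]\le p(x)\,\mathbb E[(Y-c)_+\mid x].\tag{11}$$

If $c\ge1-2t$, the left side is zero. Otherwise let $Y^\epsilon=Y-\epsilon(Y-\mu(x))$. Apply (10) at $(c-\epsilon\mu(x))/(1-\epsilon)$. It bounds the left side of (11) by $p(x)\mathbb E[(Y^\epsilon-c)_+\mid x]+O(\eta)$, with an error independent of $C_2$.

The difference $(Y-c)_+-(Y^\epsilon-c)_+$ is nonnegative because $c\ge\mu(x)$. When $Y\ge1-t$, it equals $\min\{Y-c,\epsilon(Y-\mu(x))\}\ge t$. Its conditional mean is therefore at least

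$$\gamma t^{1+\beta}=\gamma(C_2\gamma'/4)^{1+\beta}\eta.$$

For large $C_2$ this absorbs the error and proves (11). The case $c\le\mu(x)$ is symmetric.

The law of $(\pi^{(2)},h^{(3)})$ is thus feasible, and $\|h^{(3)}-h\|_\infty=O(\epsilon)$. Hence $V(\nu)\ge V_N(\nu)-O(\epsilon\|\nu\|)$, which is the stated rate. ∎

### B.4 Contrasts under STR and STS

**Proof of Theorem 7.** We use two facts from Zhang (2026, Thms. 6 and 10(a), Lem. 16). First, $\underline g$ and $\overline g$ satisfy STR and STS, equal $\mu$ on the diagonal, and enclose the function $g$ of every model in the class that reproduces $P$. Second, every $[0,1]$-valued $g$ that satisfies STR and STS and has diagonal $\mu$ comes from such a model.

By the first fact, $g(\cdot,t)\in\mathcal K(t)$, so $\int\tau\,d\nu\le\mathbb E\,W_\nu(X)$.

For attainment, note that $\mathcal K(t)$ is nonempty, compact and metrizable for pointwise convergence, and closed under $\vee$ and $\wedge$. Since $(f_1\vee f_2)+(f_1\wedge f_2)=f_1+f_2$, the maximizers of $\int f\,d\nu$ are also closed under $\vee$. They have a greatest element $f_t$, obtained by maximizing $\sum_j2^{-j}f(x_j)$ among them for a dense sequence $(x_j)$.

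Let $d=\rho_{\rm S}(t,t')$. Because both envelopes satisfy STS,

$$f_t\wedge(f_{t'}+d)\in\mathcal K(t),\qquad(f_t-d)\vee f_{t'}\in\mathcal K(t').$$

These two functions sum to $f_t+f_{t'}$, so each is a maximizer in its own set. As $f_{t'}$ is the greatest maximizer, $f_t-d\le f_{t'}$. By symmetry, $g(x,t)=f_t(x)$ satisfies STS.

This $g$ also satisfies STR and has diagonal $\mu$. By the second fact, some model attains $\mathbb E\,W_\nu(X)$. Replacing $\nu$ by $-\nu$ gives the lower endpoint, and convex combinations of the two functions $g$ give the values in between. ∎
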